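# Tree Learning in Polynomial Time: The Optimal Mistake Bound Is Nearly Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of maintaining a hierarchical tree on $n$ points while labeled triplets arrive one at a time. With unlimited computation, $\Theta(n\log n)$ mistakes are necessary and sufficient, and a tree consistent with the labels can be found in near-linear time. We show that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, every randomized polynomial-time algorithm that predicts with a tree makes $n^{2-\varepsilon}$ mistakes for every $\varepsilon>0$. This holds on noiseless sequences fixed in advance. The exponent is optimal, and for polynomial-size circuits the assumption is necessary. More generally, if the triplets come from $J\le n$ successive distributions, the optimal bound is $Jn$ up to a factor of $n^{\varepsilon}$. Finally, any efficiently generated ensemble of consistent trees can be made to vote incorrectly in almost all of $n^{2-\varepsilon}$ rounds.

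## 1 Introduction

Taxonomies, phylogenies and topic hierarchies are often built from local comparisons. The simplest comparison involves three items: shown a violin, a cello and a trumpet, an annotator reports that the trumpet splits off first. In interactive applications such labels arrive over time, and the system must keep a current tree that can be displayed and used (Vikram and Dasgupta, 2016).

Avdiukhin et al. (2023) determined the statistical cost of this task. For constant accuracy, $\Theta(n)$ samples are necessary and sufficient in the PAC setting. In the online setting, the optimal number of mistakes is $\Theta(n\log n)$. Their realizable PAC bound comes with an efficient algorithm, since any consistent tree attains it and the BUILD algorithm of Aho et al. (1981) finds one. Their online bound comes from a halving argument over all trees and gives no efficient algorithm.

In this paper we ask how many mistakes an efficient tree-building algorithm must make. We show that BUILD, which makes $O(n^2)$ mistakes, has the best possible exponent.

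### 1.1 Our Results

A *tree learner* outputs a possibly random tree before each round. It makes a mistake if this tree mislabels the next triplet. It is *efficient* if it is computed by polynomial-size circuits, which includes all randomized polynomial-time algorithms. Throughout the paper, the labels come from a single target tree and contain no noise.

**Online learning.** Our main result is a dichotomy.

**Theorem 1.1** (Informal version of Theorems 5.3 and 6.1). *If $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, then for every $\varepsilon>0$, every efficient tree learner makes at least $n^{2-\varepsilon}$ expected mistakes on some realizable sequence, for infinitely many $n$. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then some efficient tree learner makes $O(n\log n)$ expected mistakes on every realizable sequence.*

The hard sequence is fixed in advance, so the adversary never sees the learner's random choices.

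**Between PAC and online learning.** Suppose that the rounds form $J$ phases of polynomial length, and that within each phase the triplets are drawn independently from one distribution. The case $J=1$ corresponds to PAC learning. With unlimited time, a tree learner makes $O(n\log n)$ mistakes for every $J$.

**Theorem 1.2** (Informal version of Theorems 5.3 and 6.1). *For $J\le n$ phases, BUILD makes $O(Jn\log n)$ expected mistakes. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, every efficient tree learner can be forced to make $Jn^{1-\varepsilon}$.*

Thus an efficient tree learner can do little better than to start from scratch whenever the distribution changes, even though the target stays the same.

**Consistent trees and voting.** The usual way to approximate the halving algorithm is to generate many trees consistent with the data and let them vote. This fails for every efficient way of generating the trees.

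**Theorem 1.3** (Informal version of Theorem 5.4 and Corollary 5.5). *Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, every efficient learner that predicts with a consistent tree, or with a plurality vote of consistent trees, can be forced to err in a $1-\varepsilon$ fraction of at least $n^{2-\varepsilon}$ rounds.*

Table 1 summarizes the bounds, which also hold for $k$-tuples with constant $k$. Any two of efficiency, tree outputs and nearly linear mistakes can be achieved together, but not all three.

| Learner | Arbitrary sequence | $J\le n$ phases |
|---|---|---|
| Tree, unlimited time | $\Theta(n\log n)$ | $O(n\log n)$ |
| Arbitrary predictor, efficient | $O(n\log^2 n)$ | $O(n\log^2 n)$ |
| Tree, efficient: upper bound | $O(n^2)$ | $O(Jn\log n)$ |
| Tree, efficient: lower bound | $n^{2-\varepsilon}$ | $Jn^{1-\varepsilon}$ |

*Table 1. The last row is our main contribution and assumes $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. The $\Omega(n\log n)$ bound is due to Avdiukhin et al. (2023). The upper bounds (Theorem 6.1) apply known methods and are included for comparison.*

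### 1.2 Our Techniques

Hardness of learning with a prescribed type of hypothesis is usually proved by showing that a consistent hypothesis is hard to find. Here it is easy to find. We show instead that the trees an efficient algorithm can find are bad predictors, and that they remain so for a long time.

**Locks.** Fix a point $o$, and order the other points by when they split off from $o$. Triplet constraints can force this order to respect a monotone circuit. We write $[a,b|c]$ for the constraint that $c$ splits off from $a$ and $b$.

**Example.** The constraints $[u,u'|x_1]$ and $[o,u'|x_2]$ force at least one of $x_1,x_2$ to split off from $o$ before $u$ does. Either one suffices, as shown by the trees
$$(x_1,(u,(x_2,(u',o))))\qquad\text{and}\qquad (x_2,((u,u'),(x_1,o))).$$
So $u$ behaves like $x_1\vee x_2$.

From a Boolean formula we build a monotone circuit, which we call a *lock*. A satisfying assignment gives a very small accepted set of inputs, which we call a *key*. Conversely, every accepted set that is not very large reveals a satisfying assignment. The target tree places only a key before the output gate. A learner that cannot solve the formula must either violate the circuit or place many inputs before the output. In both cases it mislabels many triplets.

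**Reusing the points.** One lock costs the learner at most a linear number of mistakes. To get a quadratic number, we need almost $n$ locks with almost $n$ inputs each, on only $n$ points in total. We obtain the same effect from a network of small locks with many outputs, in which the subnetworks below different outputs overlap heavily. Each phase tests one output.

The difficulty is that the labels of a phase reveal keys, and these keys help with other outputs. We show that the revealed keys compromise only a small fraction of the outputs (Lemma 4.3). At every other output, the learner has to open a new lock or make many errors (Lemma 4.4).

**Worst-case hardness.** We end each phase before a label is likely to reveal anything about its new keys. The learner's view can then be simulated without those keys. Hence a learner that opens a new lock solves a new instance of SAT, with the old keys serving as advice.

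### 1.3 Related Work

The closest work is that of Avdiukhin et al. (2023). To our knowledge, their $\Omega(n\log n)$ bound was the best lower bound for efficient randomized tree learners on sequences fixed in advance. Near-linear implementations of BUILD follow from Henzinger et al. (1999) and Holm et al. (2001). If the learner chooses the triplets, $O(n\log n)$ queries suffice (see Emamjomeh-Zadeh and Kempe, 2018). Arvanitakis et al. (2026) efficiently learn unrooted trees from linearly many uniformly random quartets.

For total orders, halving can be approximated efficiently (Goldman et al., 1993). Theorem 1.3 shows that this approach has no analogue for trees. Bordewich et al. (2004) proved that counting consistent trees is $\#\mathsf P$-complete, and Chester et al. (2013) and Chatziafratis and Makarychev (2023) proved hardness results for fitting a tree to contradictory triplets. These results do not give a mistake lower bound on realizable sequences.

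Hardness of learning through the consistency problem goes back to Pitt and Valiant (1988). Blum (1994) separated efficient PAC and online learning using a cryptographically defined class. Hazan and Koren (2016) proved lower bounds for online learners with an optimization oracle.

Our locks combine two earlier ideas: encoding strings as sets by means of expanding graphs (Umans, 1999), and taking a conjunction over hash functions inside a monotone circuit (Marx, 2013). Alekhnovich and Razborov (2008) used layered composition of monotone circuits to amplify gaps. The link between monotone circuits and AND/OR precedence constraints appears in Goldwasser and Motwani (1997).

## 2 Preliminaries

**Triplet constraints.**

**Definition 2.1.** A *hierarchical tree* on a set $V$ of $n$ points is a rooted tree with leaf set $V$ in which every internal node has at least two children. It *satisfies* the constraint $[a,b|c]$ if $\operatorname{LCA}(a,b)$ is a proper descendant of $\operatorname{LCA}(a,c)$.

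A binary tree satisfies exactly one constraint on each triplet, which is its *label* for that triplet. A sequence of constraints is *realizable* if some binary tree, the *target*, satisfies all of them.

**Learners.**

**Definition 2.2.** In round $\tau$, a *tree learner* outputs a hierarchical tree $T_\tau$ determined by $n$, its coins, and the first $\tau-1$ constraints. It makes a *mistake* if $T_\tau$ does not satisfy the $\tau$-th constraint. It is *efficient* if $T_\tau$ is computed by a circuit of size $\operatorname{poly}(n,\tau)$. It is *consistent* if, on realizable sequences, $T_\tau$ always satisfies the earlier constraints.

The learner's trees need not be binary.

**Definition 2.3.** A *$J$-phase instance* consists of a target, a phase length $q$, and at most $J$ distributions on triplets. In phase $j$, the learner receives the target's labels for $q$ independent draws from the $j$-th distribution, one per round.

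**Cited results.** We use the following two theorems.

**Lemma 2.4** (Guruswami, Umans and Vadhan, 2009). *For every constant $\alpha>0$ and all integers $2\le K\le L$, there is a bipartite graph $\Gamma:[L]\times[D]\to[m_0]$, computable in time $\operatorname{poly}(\log L)$, with*
$$D=O\big((\log L\cdot\log K)^{1+1/\alpha}\big),\qquad m_0\le D^2K^{1+\alpha},$$
*in which every set $A$ of at most $K$ left vertices has at least $D|A|/2$ neighbors.*

**Lemma 2.5** (Bellare, Goldreich and Petrank, 2000). *For every $\mathsf{NP}$ relation, there is a randomized polynomial-time algorithm with an $\mathsf{NP}$ oracle that, on any instance with a witness, outputs a witness with probability at least $1/2$. Conditioned on this event, the witness is uniformly distributed.*

## 3 Locks

In Sections 3–5 we fix $\varepsilon\in(0,1)$ and set $\gamma=\varepsilon/10$. Constants may depend on $\varepsilon$. A formula of *length* $s$ is encoded by $s$ bits, with padding allowed, and its assignments are strings in $\{0,1\}^s$. We always assume that $s$ is sufficiently large.

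### 3.1 From formulas to monotone circuits

We identify an assignment to a monotone circuit with its set of true inputs.

**Lemma 3.1.** *There are integers $m,B,\kappa,S$, depending only on $s$ and $\gamma$ and polynomially bounded in $s$, such that*
$$m\ge s,\qquad m^{1-\gamma}\le B\le m/2,\qquad 2\le\kappa\le m^\gamma,$$
*and the following holds. From a formula $\varphi$ of length $s$, one can construct in polynomial time a circuit $C_\varphi$ with $m$ inputs and exactly $S$ gates, each an AND or an OR of two operands, such that:*

1. *For every satisfying assignment $w$ of $\varphi$, the circuit accepts a set $X(w)$ of at most $\kappa$ inputs.*
2. *From $\varphi$ and any accepted set of fewer than $2B$ inputs, one can compute a satisfying assignment in polynomial time.*

*The output is the last gate and is not an operand of any gate of $C_\varphi$.*

The proof is given in Appendix A. The set $X(w)$ consists of the expander neighbors of all prefixes of $w$. A set of fewer than $2B$ inputs contains the neighborhoods of only a few strings, and these can be found by extending prefixes one bit at a time. The circuit performs this search in a hash table. Collisions can only cause false acceptance, so a conjunction over all hash functions removes their effect.

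### 3.2 From circuits to constraints

Fix an *anchor* point $o$. For a tree $T$ and a point $v\ne o$, let $\operatorname{time}(v)$ be the depth of $\operatorname{LCA}(v,o)$. We say that $y$ is *earlier* than $v$ if $\operatorname{time}(y)<\operatorname{time}(v)$. This holds exactly when $T$ satisfies $[o,v|y]$.

Given a monotone circuit, we create one point for each input and two points $g,g'$ for each gate $g$. Each gate has two constraints:
$$g=y\wedge z:\quad [o,g|y],\ [o,g|z];\qquad\qquad g=y\vee z:\quad [g,g'|y],\ [o,g'|z].$$

**Lemma 3.2.**

1. *If a tree satisfies the constraints of an AND gate, then both operands are earlier than the gate. If it satisfies those of an OR gate, then at least one operand is earlier.*
2. *Suppose that the inputs and gates are linearly ordered so that every AND gate follows both operands and every OR gate follows at least one. Then some binary tree satisfies all gate constraints and has strictly increasing times along this order.*

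*Proof.* (1) The AND case is immediate. For an OR gate, the second constraint gives $\operatorname{time}(z)<\operatorname{time}(g')$. If $\operatorname{time}(g')\le\operatorname{time}(g)$, then $z$ is earlier than $g$. Otherwise $\operatorname{LCA}(g,g')=\operatorname{LCA}(g,o)$. By the first constraint, $y$ is not below this node, so $y$ is earlier than $g$.

(2) Take a path from the root to $o$ and attach one subtree to each of its internal nodes. From the top, attach the inputs and gates as single leaves in the given order, with one exception: if $g=y\vee z$ and $y$ does not precede $g$, attach the two-leaf tree $(g,g')$. Below all of these, attach the remaining points $g'$ as single leaves.

The AND constraints clearly hold. Consider $g=y\vee z$. If $y$ precedes $g$, then $y$ is earlier than both $g$ and $g'$, and $z$ is earlier than $g'$, so both constraints hold. Otherwise $g$ and $g'$ are siblings, which gives $[g,g'|y]$. In this case $z$ precedes $g$, which gives $[o,g'|z]$. ∎

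**Definition 3.3.** A *lock* is a copy of a circuit $C_\varphi$ together with the list of its $2S$ constraints. A tree *opens* the lock if it satisfies these constraints and fewer than $2B$ inputs of the lock are earlier than its output.

**Corollary 3.4.** *From $\varphi$ and a tree that opens a lock for $\varphi$, one can compute a satisfying assignment in polynomial time.*

*Proof.* Let $X$ be the set of inputs that are earlier than the output. By Lemma 3.2(1) and induction over the circuit, every gate whose time is at most that of the output evaluates to $1$ on $X$. Hence $X$ is accepted, and Lemma 3.1(2) applies. ∎

## 4 A Network of Locks

### 4.1 Construction

Choose a constant integer $t\ge1$ with $S\le m^{\gamma t}$, and let $N=m^t$ and $M=B^t$.

**Units.** For $0\le\ell\le t$, the *units* of level $\ell$ are the pairs $(\ell,v)$ with $v\in[B]^\ell\times[m]^{t-\ell}$. The $N$ units of level $0$ are the *sources*, and the $M$ units of level $t$ are the *top units*.

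For $\ell\ge1$, the *children* of $(\ell,v)$ are the $m$ units $(\ell-1,v')$ such that $v'$ agrees with $v$ outside coordinate $\ell$. Every unit below the top level has exactly $B$ parents. The *cone* of a unit consists of the unit and its descendants. Different children of $(\ell,v)$ have disjoint cones, since their descendants differ in coordinate $\ell$. Hence every cone is a complete $m$-ary tree.

Each unit $e$ of positive level is a lock with its own satisfiable formula $\varphi_e$ of length $s$. We identify a lock with its output gate, and the inputs of a lock are its $m$ children. Since $B\le m/2$, there are at most $N$ locks.

**Base points.** We add $M$ further points, which are needed only in Section 5.3. Let $d=\lceil\ln(4N)/\gamma\rceil$. Assign to each source $x$ a set $\Lambda(x)$ of at most $d$ base points so that
$$\text{the sets }\Lambda(x)\text{ of any }M\text{ sources cover at least }(1-\gamma)M\text{ base points.}\tag{1}$$
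Such an assignment exists. If each source draws $d$ independent uniform base points, then a union bound over sets of sources and sets of uncovered points shows that (1) fails with probability at most $N^M2^Me^{-\gamma dM}<1$.

**Points and constraints.** The set $V$ consists of the anchor, the base points, the sources, and two points per gate. It does not depend on the formulas. The *network constraints* are the constraints of all locks, together with $[o,x|y]$ for every source $x$ and every $y\in\Lambda(x)$.

Let $W=3d\kappa^t$ and $Q=\lfloor\gamma M/W\rfloor$. Since $n=|V|\le1+2N+2SN$, we have
$$N^{1-\gamma}\le M\le N\le n\le5N^{1+\gamma},\qquad W=O(N^\gamma\log N),\qquad Q=\Omega\!\left(\frac{N^{1-2\gamma}}{\log N}\right).\tag{2}$$
All of these quantities are polynomially bounded in $s$.

### 4.2 The target tree

Let $w_e$ be the lexicographically first satisfying assignment of $\varphi_e$. For a source $x$, and for a lock $e$ with children $e_1,\dots,e_m$, define
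$$\operatorname{key}(x)=\{x\}\cup\Lambda(x),\qquad \operatorname{key}(e)=\{e\}\cup\bigcup_{i\in X(w_e)}\operatorname{key}(e_i).$$
For a top unit $u$, we have $|\operatorname{key}(u)|\le2\kappa^t+d\kappa^t\le W$.

Given distinct top units $u_1,\dots,u_Q$, let $R_0=\emptyset$ and $R_j=R_{j-1}\cup\operatorname{key}(u_j)$. Then
$$|R_j|\le QW\le\gamma M.\tag{3}$$

**Lemma 4.1.** *There is a binary tree $T^*$ that satisfies all network constraints and has the following property. For every $j\in[Q]$ and every source or base point $p$, its label for $\{o,p,u_j\}$ is $[o,u_j|p]$ if $p\in R_j$, and $[o,p|u_j]$ otherwise.*

*Proof.* We order the base points, sources and gates. For $j=1,\dots,Q$, first append the base points and then the sources of $R_j\setminus R_{j-1}$. Next, go through the locks $e\in R_j\setminus R_{j-1}$ by increasing level. For each, append in topological order those of its gates that evaluate to $1$ on $X(w_e)$. These include its output. The children indexed by $X(w_e)$ lie in $R_j$, so they have already been appended. The only top unit in $R_j\setminus R_{j-1}$ is $u_j$, so step $j$ ends with $u_j$.

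After step $Q$, append the remaining base points, then the remaining sources, and then the remaining gates in topological order.

In this order, each AND gate follows both operands, each OR gate follows at least one, and each source $x$ follows $\Lambda(x)$. A source or base point precedes $u_j$ exactly when it lies in $R_j$. Now apply Lemma 3.2(2), treating the base points as unused inputs. ∎

### 4.3 Spoiled units

After phase $j$, the learner may know all of $R_j$. The next definition describes the units at which this knowledge can help.

**Definition 4.2.** A unit is *spoiled* by a set $R$ if it belongs to $R$ or has at least $B$ spoiled children.

**Lemma 4.3.** *At most $|R|$ top units are spoiled by $R$.*

*Proof.* Let $b_\ell$ be the number of spoiled units of level $\ell$, and let $r_\ell$ be the number of units of level $\ell$ in $R$. The spoiled units of level $\ell-1$ have $Bb_{\ell-1}$ links to parents. So at most $b_{\ell-1}$ units of level $\ell$ have $B$ or more spoiled children. Thus $b_0=r_0$ and $b_\ell\le r_\ell+b_{\ell-1}$, which gives $b_t\le|R|$. ∎

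Fix a set $R$, a top unit $u$ and a tree $T$. A unit $e\notin R$ in the cone of $u$ is *faulty* if one of the following holds:

- $e$ is a lock and $T$ violates one of its constraints;
- $e$ is a source and $T$ violates $[o,e|u]$, that is, $\operatorname{time}(e)\le\operatorname{time}(u)$.

Give each unit of level $\ell$ the weight $m^\ell$.

**Lemma 4.4.** *If $u$ is not spoiled by $R$, and $T$ opens no lock outside $R$, then the faulty units have total weight at least $M$.*

*Proof.* We prove the following by induction on $\ell$. If $e$ is an unspoiled unit of level $\ell$ in the cone of $u$, and $\operatorname{time}(e)\le\operatorname{time}(u)$, then the faulty units in the cone of $e$ have weight at least $B^\ell$. The lemma is the case $e=u$.

Since $e$ is unspoiled, $e\notin R$. If $e$ is faulty, its own weight $m^\ell$ suffices. This covers $\ell=0$.

Otherwise $e$ is a lock whose constraints $T$ satisfies. Since $T$ does not open it, at least $2B$ of its children are earlier than $e$. Fewer than $B$ children are spoiled, so the induction hypothesis applies to at least $B$ children. Their cones are disjoint, so the total weight is at least $B\cdot B^{\ell-1}$. ∎

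## 5 Online Learning Lower Bounds

### 5.1 New locks stay closed

Choose $u_1,\dots,u_Q$ uniformly without replacement from the top units.

**Definition 5.1.** A *schedule* is a random sequence of tests, whose distribution may depend on $u_1,\dots,u_Q$. It consists of a phase $0$ of fixed polynomial length, followed by phases $1,\dots,Q$ of $Q$ rounds each. A test is of one of two kinds.

- A *check* names a network constraint. A constraint of a lock is named by the lock and its position in the lock's list.
- A *probe*, allowed in phases $j\ge1$, names a source or base point $p$. It stands for the triplet $\{o,p,u_j\}$.

We require that, given $u_1,\dots,u_Q$, each round probes any particular point with probability at most $1/M$.

Let $\nu$ be a distribution on satisfiable formulas of length $s$. Draw the formulas $\varphi_e$ from $\nu$, independently of each other, of the units $u_j$, and of the schedule. Then run a tree learner on the labels that $T^*$ gives to the tests.

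Consider a round $\tau$ in a phase $j\ge1$. We call it *revealing* if it probes a point of $R_j\setminus R_{j-1}$. Given the formulas and $u_1,\dots,u_Q$, this has probability at most $W/M$. We call the round *hard* if $u_j$ is not spoiled by $R_{j-1}$ and $T_\tau$ opens no lock outside $R_{j-1}$.

**Lemma 5.2.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Fix an efficient tree learner and, for each $s$, a schedule. Then for infinitely many $s$ there is a distribution $\nu$ under which each round outside phase $0$ is hard with probability at least $1-3\gamma$.*

*Proof.* Suppose not. Then for all large $s$ and every $\nu$, some round $\tau$ in some phase $j\ge1$ fails to be hard with probability greater than $3\gamma$. We construct polynomial-size circuits for SAT.

*Finding a lock.* By (3) and Lemma 4.3, the set $R_{j-1}$ spoils at most a $\gamma$ fraction of the top units. The unit $u_j$ is uniform among the top units other than $u_1,\dots,u_{j-1}$, and these excluded units are all spoiled. So $u_j$ is spoiled with probability at most $\gamma$. Also, phase $j$ contains a revealing round with probability at most $QW/M\le\gamma$.

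There are at most $N$ locks. Hence, for some lock $e$, the following event $\mathcal E$ has probability at least $\gamma/N$:
$$e\notin R_{j-1},\qquad T_\tau\text{ opens }e,\qquad\text{no round of phase }j\text{ is revealing.}$$

*Fixing the advice.* Let $\omega$ consist of all formulas except $\varphi_e$, the units $u_1,\dots,u_Q$, the schedule, and the learner's coins. It is independent of $\varphi_e$. Fix a value of $\omega$ with $\Pr[\mathcal E\mid\omega]\ge\gamma/N$.

Whether $e\in R_{j-1}$ depends only on $u_1,\dots,u_{j-1}$ and on formulas at levels above $e$. So it is determined by $\omega$, and for our value of $\omega$ we have $e\notin R_{j-1}$. The recursion defining $R_1,\dots,R_{j-1}$ therefore never uses $w_e$, and these sets are also determined by $\omega$. We hard-wire $\omega$, $e$, $\tau$, $\Lambda$ and these sets into a circuit.

*Simulating the learner.* On input $\varphi$, the circuit installs $C_\varphi$ at $e$ and labels the first $\tau-1$ tests as follows.

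- A check receives the constraint that it names.
- A probe in a phase $i<j$ is labeled using $R_i$, as in Lemma 4.1.
- A probe in phase $j$ is labeled in the same way, but with $R_{j-1}$ in place of $R_j$.

The circuit runs the learner on these labels, and applies the algorithm of Corollary 3.4 to the resulting tree and the lock $e$.

When $\mathcal E$ holds, the simulated labels are exactly those of $T^*$. The resulting tree is then $T_\tau$, which opens $e$. So we have a circuit that finds a satisfying assignment of $\varphi\sim\nu$ with probability at least $\gamma/N$. Its size is bounded by a polynomial in $s$ that does not depend on $\nu$.

*Covering all formulas.* Apply this repeatedly, each time with $\nu$ uniform on the satisfiable formulas of length $s$ that no earlier circuit solves. There are at most $2^s$ formulas, so none remains after $\lceil N(s+1)/\gamma\rceil$ steps. Running all these circuits and verifying their outputs decides satisfiability at length $s$. Hence $\mathsf{NP}\subseteq\mathsf{P/poly}$, a contradiction. ∎

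### 5.2 Arbitrary tree learners

**Theorem 5.3.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and fix $\varepsilon\in(0,1)$ and an efficient tree learner. For infinitely many $n$, both of the following hold.*

1. *For every $J\in[n]$, there is a $J$-phase instance with phase length at most $n$ on which the learner makes at least $Jn^{1-\varepsilon}$ expected mistakes.*
2. *There is a fixed realizable sequence of length at most $n^2$ on which the learner makes at least $n^{2-\varepsilon}$ expected mistakes.*

*Proof.* We use a schedule with an empty phase $0$. In each round of phase $j$, independently choose a uniform level $\ell\in\{0,\dots,t\}$ and a uniform unit of level $\ell$ in the cone of $u_j$. If the unit is a source, probe it. If it is a lock, check a uniform entry of its list. Any particular point is probed with probability at most $1/N\le1/M$, as required. Take $s$ and $\nu$ from Lemma 5.2.

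Consider a round $\tau$ of phase $j$. Condition on the formulas, the units $u_1,\dots,u_Q$, the coins and the earlier tests. This determines $T_\tau$ and whether the round is hard.

Suppose that the round is hard, and apply Lemma 4.4 to $R_{j-1}$, $u_j$ and $T_\tau$. A faulty unit of level $\ell$ is chosen with probability $m^\ell/((t+1)N)$. If it is a lock, a violated constraint is then chosen with probability at least $1/(2S)$. So with probability at least
$$\rho=\frac{M}{2S(t+1)N}=\Omega(N^{-2\gamma}),$$
the test is either a check that $T_\tau$ violates or a probe of a faulty source.

In the first case the learner makes a mistake. In the second case the source $x$ lies outside $R_{j-1}$, and $T_\tau$ violates $[o,x|u_j]$. By Lemma 4.1, this is a mistake unless the round is revealing. By (2), we have $W/M\le\rho/2$ for large $s$. Hence a hard round is a mistake with conditional probability at least $\rho/2$. Every round is therefore a mistake with probability at least $(1-3\gamma)\rho/2\ge\rho/4$.

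Given $J\le n$, keep the first $\min(J,Q)\ge JQ/n$ phases. By (2), the expected number of mistakes is at least
$$\frac{JQ^2\rho}{4n}=\Omega\!\left(\frac{JN^{1-7\gamma}}{\log^2N}\right)=\Omega\!\left(\frac{Jn^{1-8\gamma}}{\log^2n}\right),$$
which exceeds $Jn^{1-\varepsilon}$ for large $s$.

By averaging, the same bound holds for some fixed choice of the formulas and of $u_1,\dots,u_Q$. Such a choice defines a $J$-phase instance with phase length $Q\le n$, which proves the first part. For the second part, take $J=n$ and fix the schedule as well. ∎

### 5.3 Consistent learners and voting

A consistent learner must satisfy the network constraints once it has seen them. This lets us spend almost all rounds on probes.

**Theorem 5.4.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and fix $\varepsilon\in(0,1)$ and an efficient consistent tree learner. For infinitely many $n$, there is a fixed realizable sequence of length at least $n^{2-\varepsilon}$ on which the expected fraction of mistakes is at least $1-\varepsilon$.*

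*Proof.* Phase $0$ checks every network constraint once, which takes $O(N^{1+\gamma})$ rounds. Every later round probes an independent uniform base point. Take $s$ and $\nu$ from Lemma 5.2.

Consider a hard round $\tau$ of phase $j\ge1$. The tree $T_\tau$ satisfies all network constraints, so only sources can be faulty. By Lemma 4.4, at least $M$ sources $x$ have $\operatorname{time}(x)\le\operatorname{time}(u_j)$. For each of them, every point of $\Lambda(x)$ is earlier than $x$. By (1), at least $(1-\gamma)M$ base points are earlier than $u_j$ in $T_\tau$.

In $T^*$, at most $\gamma M$ base points are earlier than $u_j$, by (3) and Lemma 4.1. So the round is a mistake with conditional probability at least $1-2\gamma$.

Each of the $Q^2$ probes is thus a mistake with probability at least $(1-3\gamma)(1-2\gamma)\ge1-\varepsilon/2$. By (2), we have $Q^2=\Omega(n^{2-6\gamma}/\log^2n)$, which exceeds $n^{2-\varepsilon}$, and phase $0$ has length $o(Q^2)$. The expected fraction of mistakes is therefore at least $1-\varepsilon$. Averaging gives a fixed sequence. ∎

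A *voting learner* outputs before each round a list of binary trees that satisfy all earlier constraints. It predicts a most frequent label among them.

**Corollary 5.5.** *Theorem 5.4 also holds for efficient voting learners.*

*Proof.* From a list of $r$ trees, select one at random so that each has probability at least $1/(2r)$. This defines an efficient consistent tree learner. Whenever the vote is correct, at least a third of the trees are correct, so the selected tree is correct with probability at least $1/6$. Apply Theorem 5.4 with $\varepsilon/6$. ∎

## 6 Online Learning Upper Bounds

**Theorem 6.1.**

1. *The tree learner that runs BUILD on all earlier constraints makes at most $\binom{n-1}{2}$ mistakes on every realizable sequence. On a $J$-phase instance with phase length $q$, it makes at most $J(n-2)(1+\ln q)$ expected mistakes.*
2. *Some consistent tree learner makes $O(n\log n)$ expected mistakes on every realizable sequence. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, it can be made efficient.*
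3. *Some polynomial-time predictor, whose predictions need not come from a tree, makes $O(n\log^2n)$ mistakes on every realizable sequence.*

The proof is given in Appendix B. Together with Theorem 5.3, it proves Theorems 1.1 and 1.2.

**$k$-tuples.** Suppose that each label is the tree induced on a $k$-tuple, for constant $k$. For the lower bounds, attach $k-3$ extra points in a fixed way above the root of the target, and add them to every triplet. The label of the triplet determines that of the tuple, and a tree that mislabels the triplet also mislabels the tuple. In Corollary 5.5, the constant $6$ is replaced by one depending on $k$. For the upper bounds, replace each label by the triplet constraints that it implies. The same proofs apply.

## 7 Conclusion

We have shown that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, the optimal mistake exponent for efficient tree learners is $2$, while the statistical exponent is $1$. The gap appears without noise, and it grows linearly with the number of changes in the distribution. Two questions remain open. The first is whether the lower bound for uniform algorithms follows from $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The second is whether an efficient predictor that does not use trees can reach $O(n\log n)$ mistakes.

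## A Missing proofs from Section 3

*Proof of Lemma 3.1.*

**Parameters.** Let $\alpha=\gamma/2$ and $c=2+1/\alpha$. Choose an integer $a$ with $a\gamma/2\ge2c+1$, and set $B=s^a$ and $K=2B$. Apply Lemma 2.4 with $L=2^{s+1}$, and identify the strings of length at most $s$ with distinct left vertices.

For large $s$ we have $D\le s^c$. We also have $D\ge2$: otherwise, since $L>2m_0$, some three left vertices would have only one neighbor in total. Hence any $K$ left vertices have at least $K$ neighbors.

Set $m=\lceil s^{2c}K^{1+\alpha}\rceil\ge m_0$ and $\kappa=sD$. Then
$$2B\le m\le8s^{2c}B^{1+\gamma/2}\le B^{1+\gamma},\qquad \kappa\le s^{c+1}\le B^\gamma,$$
which gives the stated inequalities.

**Live strings.** Write $\Gamma(p)\subseteq[m]$ for the neighborhood of a string $p$, and let
$$X(w)=\bigcup_{i=1}^s\Gamma(w_1\cdots w_i).$$
This set has at most $\kappa$ elements.

Given $X\subseteq[m]$, call a string of length at most $s$ *live* if each of its nonempty prefixes, including the string itself, has its neighborhood inside $X$. The empty string is live. If $|X|<K$, then by expansion there are fewer than $K$ nonempty live strings. They can be listed in polynomial time by extending live strings one bit at a time.

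**Hashing.** Take a prime $P$ with $sK^2<P\le2sK^2$. For $r\in\mathbb F_P$, let $h_r(p)=\sum_{i=1}^{|p|}p_ir^i$. Two distinct strings of equal length collide for at most $s$ values of $r$. So if $|X|<K$, some $h_r$ is injective on the live strings of each length.

**The circuit.** Encode $p\in\{0,1\}^i$ by $2i$ bits $Z^{j,\beta}$, where $Z^{j,\beta}=1$ exactly when $p_j=\beta$. By De Morgan's laws, every Boolean circuit $f$ has a monotone version $\hat f$ of proportional size that outputs $f(p)$ on the encoding of $p$. For now we allow constants and unbounded fan-in.

For each $r\in\mathbb F_P$ we build a separate table. It has a *cell* $(i,y)$ for each $0\le i\le s$ and $y\in\mathbb F_P$. The cell consists of an occupancy gate $O_{i,y}$ and a vector $Z_{i,y}$ of $2i$ gates. Set $O_{0,0}=1$, and $O_{0,y}=0$ for $y\ne0$.

For $i<s$, $b\in\{0,1\}$, $\sigma\in[D]$ and $x\in[m]$, let $f_{i,b,\sigma,x}$ be a polynomial-size circuit that tests whether a string $p\in\{0,1\}^i$ satisfies $\Gamma(pb,\sigma)=x$. Writing $\xi_x$ for the $x$-th input, define
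$$E_{i,y,b}=O_{i,y}\wedge\bigwedge_{\sigma\in[D]}\ \bigvee_{x\in[m]}\Big(\xi_x\wedge\hat f_{i,b,\sigma,x}(Z_{i,y})\Big).$$
With $y_b=y-br^{i+1}$, the next row of the table is given by
$$O_{i+1,y}=\bigvee_bE_{i,y_b,b},\qquad Z^{i+1,\beta}_{i+1,y}=E_{i,y_\beta,\beta},$$
$$Z^{j,\beta}_{i+1,y}=\bigvee_b\Big(E_{i,y_b,b}\wedge Z^{j,\beta}_{i,y_b}\Big)\quad\text{for }j\le i.$$
The table *accepts* if $\bigvee_y\big(O_{s,y}\wedge\hat\varphi(Z_{s,y})\big)=1$. The circuit $C_\varphi$ accepts if all $P$ tables accept, or if all $m$ inputs are true. It has polynomial size and can be built in polynomial time.

A cell *covers* $p$ if its occupancy gate is $1$ and its vector is coordinatewise at least the encoding of $p$. It *stores* $p$ if moreover the vector equals this encoding. It is *empty* if all of its gates are $0$.

**Part 1.** We claim that, for every $X$ and $r$, each live string $p$ is covered by the cell $(|p|,h_r(p))$. This holds for the empty string.

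Suppose that $pb$ is live, and let $i=|p|$ and $y=h_r(p)$. By induction, the cell $(i,y)$ covers $p$. For each $\sigma$, the input $x=\Gamma(pb,\sigma)$ is true, and $\hat f_{i,b,\sigma,x}(Z_{i,y})=1$ by monotonicity. So $E_{i,y,b}=1$, and the cell $(i+1,\,y+br^{i+1})$ covers $pb$. This proves the claim.

If $w$ satisfies $\varphi$ and $X=X(w)$, then $w$ is live. By the claim and the monotonicity of $\hat\varphi$, every table accepts.

**Part 2.** Let $|X|<K$, and choose $r$ such that $h_r$ is injective on the live strings of each length. We claim that, in this table, the cell $(i,y)$ stores the live string of length $i$ and hash $y$ if there is one, and is empty otherwise. This holds for $i=0$.

Assume the claim for $i$. An empty cell has $E_{i,y,b}=0$. A cell that stores $p$ has $E_{i,y,b}=1$ exactly when $pb$ is live. Hence $E_{i,y_b,b}=1$ exactly when some live string of length $i+1$ ends in $b$ and has hash $y$. By injectivity, this holds for at most one $b$. If it holds for one, the cell $(i+1,y)$ stores that string, and otherwise the cell is empty. This proves the claim.

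Now suppose that $C_\varphi$ accepts $X$. Since $|X|<m$, every table accepts, including this one. By the claim, some live string of length $s$ satisfies $\varphi$. We find it by listing the live strings.

**Normal form.** The circuit accepts $[m]$. It rejects $\emptyset$, because in that case no nonempty string is live. So it computes a nonconstant function, and the constants can be eliminated. Replace the remaining gates by gates with two operands, pad with unused gates up to a common size, and append the gate $g\wedge g$, where $g$ is the old output. ∎

## B Missing proofs from Section 6

### B.1 The BUILD learner

*Proof of Theorem 6.1(1).* For a realizable set $C$ of constraints, let $\mathcal P_0(C)=\{V\}$. Let $H_i(C)$ be the graph on $V$ that has an edge $\{a,b\}$ for each $[a,b|c]\in C$ whose three points lie in one block of $\mathcal P_i(C)$. Let $\mathcal P_{i+1}(C)$ be the partition into connected components of $H_i(C)$. It refines $\mathcal P_i(C)$.

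Every block with at least two points is split at the next step, because no edge crosses the first split of that block in the target. So $|\mathcal P_i(C)|\ge i+1$ for $i\le n-1$, and the blocks form a hierarchical tree $T(C)$. This is the tree computed by BUILD. It satisfies each $[a,b|c]\in C$, since $a$ and $b$ remain together at the first step where the three points are not all together. The learner outputs any binary refinement of $T(C)$, which satisfies every constraint that $T(C)$ does.

By induction on $i$, if $C\subseteq C'$, then $\mathcal P_i(C)$ refines $\mathcal P_i(C')$. A mistake changes $T(C)$, so it makes some partition strictly coarser. The sum $\sum_{i=1}^{n-1}|\mathcal P_i(C)|$ starts at $n(n-1)$ and is always at least $\sum_{i=1}^{n-1}(i+1)$. The difference is $\binom{n-1}{2}$, which proves the first bound.

For the second bound, note that $H_{i+1}(C)\subseteq H_i(C)$. Going from the largest $i$ down to $0$, extend a spanning forest of $H_{i+1}(C)$ to one of $H_i(C)$. For each new edge, record one constraint that generates it in $H_i(C)$. The recorded set $C_0$ has $n-|\mathcal P_1(C)|\le n-2$ elements.

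If $\mathcal P_i(C_0)=\mathcal P_i(C)$, then $H_i(C_0)$ is a subgraph of $H_i(C)$ that contains the chosen spanning forest. So by induction $C_0$ and $C$ have the same partitions, and by monotonicity so does every set between them. Hence at most $n-2$ examples have the property that deleting them alone changes the tree.

A mistake in the $i$-th round of a phase implies that the newest example has this property. The $i$ examples of the phase are exchangeable given the earlier phases, so this happens with probability at most $(n-2)/i$. Summing over rounds and phases gives the bound. ∎

### B.2 A random consistent tree

*Proof of Theorem 6.1(2).* This is the standard randomized form of halving. Let $\mathcal H_\tau$ be the set of binary trees that satisfy the first $\tau$ constraints, and let $T_\tau$ be uniform in $\mathcal H_{\tau-1}$. The expected number of mistakes is
$$\sum_\tau\Big(1-\frac{|\mathcal H_\tau|}{|\mathcal H_{\tau-1}|}\Big)\le\sum_\tau\ln\frac{|\mathcal H_{\tau-1}|}{|\mathcal H_\tau|}\le\ln\big((2n-3)!!\big)\le n\ln(2n).$$

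With a canonical encoding of trees, $\mathcal H_{\tau-1}$ is the witness set of an $\mathsf{NP}$ relation. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, the sampler of Lemma 2.5 has polynomial-size circuits. In round $\tau$, run it up to $\tau$ times, and use BUILD if every attempt fails. This adds at most $\sum_\tau2^{-\tau}\le1$ to the expected number of mistakes. ∎

### B.3 Predicting without a tree

We combine the heavy-path decomposition (Sleator and Tarjan, 1983), the decomposition of linear orders used by Hazan et al. (2012), and the log-determinant potential of Christiano (2014).

*Proof of Theorem 6.1(3).* Let $\lambda=\lceil\log_2n\rceil$. For a symmetric matrix $G$ indexed by $V\times\{1,2,3\}$, define the *score* of $[a,b|c]$ as
$$3G_{(a,1),(b,1)}+G_{(c,2),(a,3)}+G_{(c,2),(b,3)}.$$

**Representing the target.** At each internal node of the target, call the edge to the child with fewer leaves *light*, breaking ties arbitrarily. Number the leaves by $\lambda$-bit strings in depth-first order, following light edges first. For each leaf $a$, define three indicator vectors:

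- $v_{a,1}$ marks the light edges above $a$;
- $v_{a,2}$ marks the strings $p$ such that $p0$ is a prefix of the number of $a$;
- $v_{a,3}$ marks the strings $p$ such that $p1$ is a prefix of the number of $a$.

Their Gram matrix $U$ has diagonal entries at most $\lambda$. The entry $U_{(a,1),(b,1)}$ counts the light edges above $\operatorname{LCA}(a,b)$. The entry $U_{(c,2),(a,3)}$ is $1$ if $c$ precedes $a$, and $0$ otherwise.

Suppose that the target satisfies $[a,b|c]$, and that there are $h$ light edges above $\operatorname{LCA}(a,c)$. If $a$ and $b$ lie below the light edge of this node, the true label scores at least $3h+3$ under $U$, and the other labels score at most $3h+2$. Otherwise $c$ precedes both $a$ and $b$. Then the true label scores at least $3h+2$, and the others score at most $3h+1$. In both cases the true label leads by at least $1$.

**The algorithm.** Let $\mathcal F$ be the convex set of symmetric matrices $G\succeq\lambda I$ with diagonal entries at most $5\lambda$ under which the true label leads by at least $1$ in every earlier mistaken round. It always contains the Frobenius ball of radius $1/10$ around $2U+2\lambda I$. Let $G$ maximize $\ln\det$ over $\mathcal F$. The learner computes a matrix within $1/40$ of $G$ in every entry and predicts a label of highest score under it.

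**Analysis.** At a matrix $A\in\mathcal F$, the second derivative of $\ln\det$ in a symmetric direction $\Delta$ is $-\|A^{-1/2}\Delta A^{-1/2}\|_F^2$. Moreover,
$$|\Delta_{ij}|\le\sqrt{A_{ii}A_{jj}}\;\|A^{-1/2}\Delta A^{-1/2}\|_F\le5\lambda\,\|A^{-1/2}\Delta A^{-1/2}\|_F.$$
Since $G$ is a maximizer, integrating along a segment shows that every $G'\in\mathcal F$ satisfies
$$\ln\det G-\ln\det G'\ge\frac{\max_{i,j}|G_{ij}-G'_{ij}|^2}{50\lambda^2}.\tag{4}$$
In particular, an approximate maximizer is close to $G$ in every entry, so the ellipsoid method gives the required matrix in polynomial time.

The difference of two scores is a linear form whose coefficients have total absolute value at most $10$. In a mistaken round, the true label therefore leads the predicted label by at most $1/4$ under $G$. Under the next maximizer it leads by at least $1$. So some entry changes by at least $3/40$, and by (4) the maximum of $\ln\det$ drops by $\Omega(1/\lambda^2)$.

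This maximum is always at least $3n\ln\lambda$, and by Hadamard's inequality it is at most $3n\ln(5\lambda)$. Hence there are $O(n\lambda^2)$ mistakes. ∎
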